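\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of Secure Rates for Interference Channels With Non-Colluding Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babaheidarian, Salimi and Papadimitratos derived secure rates for the $K$-user Gaussian interference channel from nested lattices, asymptotic alignment and compute-and-forward decoding. We reach the same rates with time division and Gaussian jamming. The proof consists of a single-user wiretap argument and one determinant inequality. As in their work, each user has a partner whose jamming arrives at that user's receiver no stronger than the noise. Their statement needs two qualifications. Secrecy is measured at each receiver separately, as in their proof but not in their definition. Also, their ``large enough'' number of signal components must meet an explicit threshold, which depends on the gains and power fractions but not on the SNR. Counterexamples show that the statement with their rate formula fails if either qualification is removed.
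\end{abstract}

\section{Introduction}
When several links share a wireless medium, every receiver overhears messages meant for others. Randomized encoding hides a message from a listener with a noisier channel \cite{wyner,lh}, and a second transmitter can supply the noise by jamming \cite{ty,liu}. In \cite{liu}, Liu et al.\ studied time-sharing and artificial noise for two interfering users with confidential messages. In \cite{keg}, two users take turns, one sending while the other jams an external eavesdropper. For $K$ users and almost all fixed gains, Xie and Ulukus showed that the sum secure degrees of freedom equal $K(K-1)/(2K-1)$ \cite{xu}. To treat finite SNR, Babaheidarian et al.\ \cite{bsp}, following their broadcast scheme \cite{bspbc}, combined lattice jamming with compute-and-forward \cite{ng,oen}. Their argument uses two-layer codebooks, beam-forming in many dimensions, the packing and crypto lemmas, and a bound on the entropy of a lattice quantizer.

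Here we prove the rates of \cite[Theorem~1]{bsp} without these tools. A receiver in \cite{bsp} solves for $K$ codewords, so on average a user obtains about a $1/K$ share of one receiver's capacity. Time division gives the same share, and the penalty term in the theorem pays for the difference. The scheme itself is not new: it is the turn-taking scheme of \cite{keg}, applied to the pairs of users in \cite{bsp} and analyzed as in \cite{wyner,lh}. The determinant we use is also familiar from compute-and-forward \cite{oen,zg}. Our contribution is the comparison of the two sets of rates, together with the counterexamples.

We do not prove the theorem word for word, because in that form it is false. We prove it under the per-receiver secrecy criterion that the proof in \cite{bsp} sets out to verify, and with an explicit threshold on the number of signal components, which \cite{bsp} only asks to be large.

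Section~\ref{prob} fixes the model and Section~\ref{main} states the results. The whole achievability proof is in Section~\ref{ach}. Section~\ref{lim} explains the qualifications, and Section~\ref{con} concludes.

\section{Problem Statement}\label{prob}
Let $K>2$ be even, and call $\ell'=K-\ell+1$ the \emph{partner} of user $\ell$. Over $N$ channel uses, Receiver $i$ observes
\begin{equation}
\by_i=\sum_{j=1}^K h_{ji}\bX_j+\bz_i .
\end{equation}
The gains are known nonzero reals, and the noise samples are i.i.d.\ standard Gaussian. The messages $W_j$ are independent, and $W_j$ is uniform on $\lceil 2^{NR_j}\rceil$ values. Transmitter $j$ forms $\bX_j$ from $W_j$ and private randomness, subject to $\|\bX_j\|^2\le NP$. We write $W_{-i}=(W_j)_{j\ne i}$, and likewise for other tuples. Logarithms are binary and $C(x)=\frac12\log(1+x)$.

\begin{defi}[Achievable secure rates]\label{def1}
A non-negative tuple $(R_1,\dots,R_K)$ is achievable with weak secrecy if, for every $\epsilon>0$ and all large $N$, some code satisfies
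\begin{equation}\label{sec}
\Pr(\hat W_i\ne W_i)<\epsilon,\qquad \tfrac1N I(W_{-i};\by_i)\le\epsilon
\end{equation}
for all $i$, where $\hat W_i$ is the estimate formed from $\by_i$.
\end{defi}

This is the criterion of \cite[Eq.~(23)]{bsp} and of \cite{xu}. Definition~1 of \cite{bsp} instead lets the unintended receivers collude:
\begin{equation}\label{pool}
R_j\le \tfrac1N H(W_j|\by_{-j})+\epsilon .
\end{equation}
Section~\ref{lim} shows that the theorem fails under (\ref{pool}).

\section{Main Results}\label{main}
We first recall the quantities in \cite{bsp}. There, Transmitter $j$ sends a message signal $\bx_j$ plus a jamming signal $\bx_j^J$. Each has $M$ components, with positive powers $P_{j,m}$ and $P^J_{j,m}$. The totals $P_j$ and $P_j^J$ satisfy
\begin{equation}\label{pow}
P_j+P_j^J\le P,\qquad h_{jj'}^2P_j^J\le1 ,
\end{equation}
which we assume throughout. The index $m^*$ marks the jamming component with the densest coarse lattice. We take this to mean the one of least power, as is explicit in \cite[Theorem~1]{bspbc}. For a nonempty $S\subseteq\{1,\dots,M\}$, the penalty of \cite{bsp} is
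\begin{equation}
\Delta_\ell=\max_{i\ne\ell}\ \log\sum_{m\in S}
\frac{h_{\ell i}^2P_{\ell,m}+h_{\ell' i}^2P^J_{\ell',m}}{h_{\ell' i}^2P^J_{\ell',m^*}} .
\end{equation}
Put $p_j=\sum_{m\in S}P_{j,m}$ and $q_j=\sum_{m\in S}P^J_{j,m}$. Then $\Delta_\ell=\log\mu_\ell+\log\rho_\ell$, where
\begin{equation}
\mu_\ell=\frac{q_{\ell'}}{P^J_{\ell',m^*}}\ge|S|,\qquad
\rho_\ell=1+\max_{i\ne\ell}\frac{h_{\ell i}^2\,p_\ell}{h_{\ell' i}^2\,q_{\ell'}} .
\end{equation}

Receiver $\ell$ of \cite{bsp} views $\by_\ell$ as $\sum_j c_j\bv_j$ plus noise of power $\nu=1+h_{\ell'\ell}^2P^J_{\ell'}$. Its own \emph{effective codeword} is $\bv_\ell=\bx_\ell$, with gain $c_\ell=h_{\ell\ell}$ and power $Q_{\ell\ell}=P_\ell$. For $j\ne\ell$ the gain is $c_j=1$, and
\begin{equation*}
\bv_j=h_{j\ell}\bx_j+h_{j'\ell}\bx^J_{j'},\qquad
Q_{j\ell}=h_{j\ell}^2P_j+h_{j'\ell}^2P^J_{j'} .
\end{equation*}
The rate $R^\ell_{comb}$ is described in \cite{bsp} both by a formula and as a decodable rate. The two descriptions need not agree, so we treat both.

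\emph{Case (a): the formula} \cite[Eqs.~(20), (22)]{bsp}. For any linearly independent $\ba_1,\dots,\ba_K\in\mathbb Z^K$ and any reals $\beta_1,\dots,\beta_K$, in particular the optimal ones,
\begin{equation}\label{formula}
\begin{split}
\sigma_k^2&=\nu\beta_k^2+\sum_j\big(\beta_kc_j-\ba_k(j)\big)^2Q_{j\ell},\\
R^\ell_{comb}&=\tfrac12\log\big(P_\ell/\max_k\sigma_k^2\big).
\end{split}
\end{equation}

\emph{Case (b): decodable rates.} The $2K$ signals are independent, each $\bx_j$ is uniform on a codebook of rate $R^j_{comb}$ (given its public dither, if any), and every receiver recovers its $K$ effective codewords with vanishing error probability. No lattice structure or alignment is assumed.

Finally, define
\begin{equation*}
\Pi_\ell=\sum_jc_j^2Q_{j\ell},\quad
\kappa_\ell=\frac{2\Pi_\ell}{h_{\ell\ell}^2p_\ell},\quad
\lambda_\ell=\prod_{j\ne\ell}\frac{P_\ell}{Q_{j\ell}} .
\end{equation*}

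\begin{theorem}[Achievable secure rates]\label{thm}
Assume (\ref{pow}), and let $|S|$ be large enough that, for all $\ell$,
\begin{equation}\label{large}
\mu_\ell^{2K}\ge\kappa_\ell\lambda_\ell\ \text{ in case (a)},\quad
\mu_\ell^{2}\ge\kappa_\ell\ \text{ in case (b)}.
\end{equation}
Then a non-negative tuple is achievable in the sense of Definition~\ref{def1} whenever each of its positive entries satisfies
\begin{equation}\label{rates}
R_\ell<R^\ell_{comb}-\Delta_\ell .
\end{equation}
\end{theorem}

In \cite{bsp}, $M=T^{2K-2}$ with $T$ large and $|S|/M\to1$. Condition (\ref{large}) says how large is enough. The numbers $\kappa_\ell$ and $\lambda_\ell$ involve only gains and ratios of powers, so they do not grow with the SNR. For example, take $K=4$, $P_j=P^J_j=P/2$ and $S=\{1,\dots,M\}$. Let the direct gains be at least $1$ in magnitude, the cross gains at most $1$, and those between non-partners at least $10^{-3}$. Then $\kappa_\ell\le16$ and $\lambda_\ell\le10^{12}/4$, so $T=2$ already suffices.

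We deduce Theorem~\ref{thm} from the following rates, which need no condition on $M$.

\begin{proposition}\label{tdma}
Assume (\ref{pow}), and let $\tau_\ell\ge0$ with $\sum_\ell\tau_\ell\le1$. A non-negative tuple is achievable in the sense of Definition~\ref{def1} whenever each of its positive entries satisfies
\begin{equation}
R_\ell<\tau_\ell\Gamma_\ell,\qquad
\Gamma_\ell\triangleq C(h_{\ell\ell}^2p_\ell/2)-\tfrac12\log\rho_\ell .
\end{equation}
\end{proposition}

\begin{corollary}\label{cor}
Let $P\to\infty$ with $h_{jj'}^2=O(1/P)$ for all $j$ and all other gains fixed. Then the users can simultaneously achieve $\frac1{2K}\log P-O(1)$ each under Definition~\ref{def1}, which is one secure degree of freedom in total.
\end{corollary}

The condition on $h_{jj'}$ is what (\ref{pow}) requires when the jamming powers are proportional to $P$, as in \cite[Sec.~IV-E]{bsp}. Unlike \cite{bsp}, we do not claim optimality: by \cite{xu}, one degree of freedom is not a general upper bound under (\ref{sec}).

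\section{Achievability Scheme}\label{ach}
Subsections \ref{cb}--\ref{as} prove Proposition~\ref{tdma}. The only coding result used is Shannon's theorem \cite[Ch.~9]{ct}: on a Gaussian channel with signal-to-noise ratio $s$, an i.i.d.\ Gaussian codebook whose rate tends to a limit below $C(s)$ has vanishing error probability, averaged over the codebook.

\subsection{Codebook construction}\label{cb}
Give each user with $R_\ell>0$ a separate slot of $n_\ell=\lfloor\tau_\ell N\rfloor$ channel uses. Let $E_\ell=\frac12\log\rho_\ell$, and fix $0<\delta<\min_\ell E_\ell$. Draw codewords $\bx_\ell(w,u)$ of length $n_\ell$ with i.i.d.\ $\mathcal N(0,p_\ell)$ entries. Here $w$ ranges over the messages and $u$ over $\lceil2^{n_\ell(E_\ell-\delta)}\rceil$ values. Let $\cC$ denote all the codebooks.

\subsection{Encoding}
In slot $\ell$, Transmitter $\ell$ picks $U_\ell$ uniformly and sends $\bx_\ell(W_\ell,U_\ell)$. Its partner sends i.i.d.\ $\mathcal N(0,q_{\ell'})$ noise, and everyone else is silent. Receiver $i$ therefore sees a Gaussian channel with signal-to-noise ratio
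\begin{equation}\label{snr}
\frac{h_{\ell i}^2p_\ell}{1+h_{\ell' i}^2q_{\ell'}}\quad
\begin{cases}
\ \ge h_{\ell\ell}^2p_\ell/2, & i=\ell,\\
\ \le \rho_\ell-1, & i\ne\ell,
\end{cases}
\end{equation}
where the first bound follows from (\ref{pow}).

\subsection{Decoding}
The rate of the codebook within its slot tends to $R_\ell/\tau_\ell+E_\ell-\delta<C(h_{\ell\ell}^2p_\ell/2)$. Hence Receiver $\ell$ recovers $(W_\ell,U_\ell)$ with vanishing error probability.

\subsection{Analysis of Security}\label{as}
Let $\be_\ell$ be the codeword sent in slot $\ell$ plus white Gaussian noise, at signal-to-noise ratio exactly $\rho_\ell-1$. This channel has capacity $E_\ell$. The codewords for a given message have rate tending to $E_\ell-\delta$, so $U_\ell$ can be decoded from $(\be_\ell,W_\ell)$. By Fano's inequality,
\begin{align*}
I(W_\ell;\be_\ell|\cC)&=I(W_\ell,U_\ell;\be_\ell|\cC)-I(U_\ell;\be_\ell|W_\ell,\cC)\\
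&\le n_\ell E_\ell-n_\ell(E_\ell-\delta)+o(N).
\end{align*}
By (\ref{snr}), each Receiver $i\ne\ell$ sees a degraded version of $\be_\ell$ in slot $\ell$. Different slots are independent given $\cC$, so
\begin{equation}\label{leak}
I(W_{-i};\by_i|\cC)\le\sum_{\ell\ne i,\ R_\ell>0}I(W_\ell;\be_\ell|\cC)\le N\delta+o(N).
\end{equation}

It remains to enforce the power constraint. By the law of large numbers, $\|\bX_j\|^2/N$ converges in probability to at most $\tau_jp_j+\tau_{j'}q_j\le\max\{p_j,q_j\}<P$. Let a transmitter send zero whenever it would violate the constraint. This alters the outputs only on an event of probability $\eta=o(1)$. It adds at most $\eta$ to each error probability and, by conditioning on the indicator of the event, at most $1+\eta H(W_{-i})=o(N)$ to (\ref{leak}).

The $K$ error probabilities and $K$ normalized leakages now have a sum whose average over $\cC$ is at most $K\delta+o(1)$. Taking $\delta<\epsilon/K$ and a codebook no worse than average proves Proposition~\ref{tdma}.\hfill$\blacksquare$

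\subsection{Proof of Theorem \ref{thm}}
Since $\kappa_\ell\ge1$, we have $1+\Pi_\ell\le\kappa_\ell(1+h_{\ell\ell}^2p_\ell/2)$, and so
\begin{equation}\label{gam}
\Gamma_\ell\ge C(\Pi_\ell)-\tfrac12\log(\kappa_\ell\rho_\ell).
\end{equation}
By Proposition~\ref{tdma}, it suffices to find time shares with $\tau_\ell\Gamma_\ell\ge R^\ell_{comb}-\Delta_\ell$.

\emph{Case (a).} Let $D=\mathrm{diag}(Q_{1\ell},\dots,Q_{K\ell})$ and $\bc=(c_1,\dots,c_K)^T$. Minimizing over $\beta_k$ in (\ref{formula}) gives $\sigma_k^2\ge\ba_k^T\Sigma\ba_k$, with the positive definite matrix
\begin{equation*}
\Sigma=D-\frac{D\bc\bc^TD}{\nu+\Pi_\ell},\qquad
\det\Sigma=\frac{\nu\det D}{\nu+\Pi_\ell}\ge\frac{\det D}{1+\Pi_\ell}.
\end{equation*}
The integer matrix $A$ with rows $\ba_k^T$ has $|\det A|\ge1$. By Hadamard's inequality, $\prod_k\sigma_k^2\ge\det(A\Sigma A^T)\ge\det\Sigma$. Since $\det D=P_\ell^K/\lambda_\ell$, this yields
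\begin{equation*}
KR^\ell_{comb}\le C(\Pi_\ell)+\tfrac12\log\lambda_\ell .
\end{equation*}
Take $\tau_\ell=1/K$. By (\ref{gam}) and (\ref{large}),
\begin{equation*}
\tau_\ell\Gamma_\ell\ge R^\ell_{comb}-\tfrac1{2K}\log(\kappa_\ell\lambda_\ell\rho_\ell)\ge R^\ell_{comb}-\Delta_\ell .
\end{equation*}

\emph{Case (b).} Reveal all jamming signals to Receiver $\ell$. From its effective codewords it then obtains every $\bx_j$. Fano's inequality and the Gaussian bound on entropy give
\begin{equation*}
\sum_jR^j_{comb}\le C\Big(\sum_jh_{j\ell}^2P_j\Big)\le C(\Pi_\ell)\quad\text{for all }\ell .
\end{equation*}
Hence the shares $\tau_\ell=R^\ell_{comb}/C(\Pi_\ell)$ sum to at most $1$. By (\ref{gam}) and (\ref{large}),
\begin{equation*}
\tau_\ell\Gamma_\ell\ge R^\ell_{comb}-\tfrac12\log(\kappa_\ell\rho_\ell)\ge R^\ell_{comb}-\Delta_\ell .
\end{equation*}
This proves Theorem~\ref{thm}.\hfill$\blacksquare$

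\subsection{Proof of Corollary \ref{cor}}
Take $M=1$, $p_j=P/2$ and $q_j=\alpha P$, with a constant $\alpha>0$ small enough for (\ref{pow}). The gains $h_{\ell' i}$ with $i\ne\ell$ are fixed, so $\rho_\ell$ stays bounded and $\Gamma_\ell=\frac12\log P-O(1)$. Apply Proposition~\ref{tdma} with $\tau_\ell=1/K$.\hfill$\blacksquare$

The corollary cannot be obtained from (\ref{formula}). For $j\notin\{\ell,\ell'\}$, some $\ba_k$ has $\ba_k(j)\ne\ba_k(j')$. As $c_j=c_{j'}=1$, this forces $\sigma_k^2\ge\frac14\min\{Q_{j\ell},Q_{j'\ell}\}$. So (\ref{formula}) is bounded above when all powers are proportional to $P$.

\section{Limits of the Statement}\label{lim}
Nothing in this section is needed for the proofs above.

\subsection{Counterexamples}
\begin{proposition}\label{false}
For $K=4$, Theorem~\ref{thm} becomes false after any one of the following changes:
\begin{enumerate}
\item[(i)] in case (a), requiring secrecy in the sense of (\ref{pool});
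\item[(ii)] in case (a), replacing (\ref{large}) by a lower bound on $M$ that does not depend on the channel;
\item[(iii)] in case (b), allowing $(R^\ell_{comb})$ to be any tuple achievable without secrecy at powers $P_\ell$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For an integer $t\ge2$, let $h_{jj}=1/t$ and $h_{jj'}=1/t^2$, and let all other gains equal $g=(t+1)/(2t^2)$. Take $P_j=P_j^J=t^4=P/2$, split evenly among the components, and $S=\{1,\dots,M\}$. Then (\ref{pow}) holds, $\nu=2$, $\mu_\ell=M$ and $\Delta_\ell=\log 2M$. For $j\ne\ell$ we have $t^2/2\le Q_{j\ell}\le2t^2$, so $\kappa_\ell\le14$ and $\lambda_\ell\le8t^6$.

In (\ref{formula}), use the three unit vectors indexed by $j\ne\ell$, with $\beta=0$. As the fourth vector use the one with entry $1$ at $\ell$ and $t$ elsewhere, with $\beta=t$. Every $\sigma_k^2$ is at most $2t^2$. For this choice, and hence for the optimal one,
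\begin{equation}\label{claim}
R^\ell_{comb}-\Delta_\ell\ge\log t-\tfrac12-\log2M .
\end{equation}

(i) The inputs cancel in $\by_1+\by_4-\by_2-\by_3$, leaving noise of variance $4$. By Fano's inequality,
\begin{align*}
H(W_1|\by_{-1})&\le I(W_1;\by_1|\by_{-1})+o(N)\\
&\le h(\by_1|\by_{-1})-h(\bz_1)+o(N)\le N+o(N).
\end{align*}
Thus (\ref{pool}) forces $R_1\le1$. But for $t=r^8$ and $M=(2r)^6$, condition (\ref{large}) holds and the right side of (\ref{claim}) is $2\log r-7.5$, which is unbounded.

(ii) and (iii). We adapt the converse of \cite{xu} to show that, if $(R,R,R,R)$ is achievable under Definition~\ref{def1}, then
\begin{equation}\label{conv}
R\le\tfrac37\log t+O(1).
\end{equation}
All constants in $O(\cdot)$ are absolute. Let $\bX$ and $\bY$ collect the inputs and outputs. Put $\tilde\bX_j=g\bX_j+\tilde\bz_j$, with fresh standard Gaussian noise, and $I_j=I(\bX_j;\tilde\bX_j)$. For $j\notin\{i,i'\}$, reliability and the independence of the inputs give
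\begin{align}
NR+I_j-o(N)&\le I(\bX_{-j};\by_i)+I(\bX_j;\by_i|\bX_{-j})\nonumber\\
&=I(\bX;\by_i)\le N\log t+O(N).\label{help}
\end{align}
Each $\by_i-\sum_j(h_{ji}/g)\tilde\bX_j$ is noise of variance at most $17$, so $I(\bX;\bY)\le\sum_jI_j+O(N)$. Reliability and secrecy at Receiver~2 give
\begin{equation*}
3NR-o(N)\le I(W_{-2};\bY|\by_2)\le I(\bX;\bY)-I(\bX;\by_2).
\end{equation*}
By (\ref{help}), $I(\bX;\by_2)\ge NR+I_1-o(N)$. Hence, using (\ref{help}) again,
\begin{equation*}
4NR\le I_2+I_3+I_4+O(N)\le3N(\log t-R)+O(N),
\end{equation*}
which is (\ref{conv}).

For any fixed $M$ and large $t$, (\ref{claim}) exceeds (\ref{conv}). This proves (ii). Without secrecy, the pairs $\{1,4\}$ and $\{2,3\}$ can alternate, each receiver treating the partner's signal as noise. Every user then gets $\frac12C(t^2/2)=\frac12\log t-O(1)$. For fixed $M\ge4$ we have $\mu_\ell^2\ge\kappa_\ell$, yet this rate minus $\log 2M$ exceeds (\ref{conv}) for large $t$. This proves (iii).
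\end{IEEEproof}

\subsection{Decodable rates below the threshold}
The theorem in \cite{bsp} imposes (\ref{rates}) on all $K$ entries, whereas Theorem~\ref{thm} exempts the zero entries. In case (b), with $S$ carrying at least half of each message power, the version in \cite{bsp} holds for every $M$, because its region is then empty.

\begin{proposition}
In case (b), assume (\ref{pow}) and $p_j\ge P_j/2$ for all $j$. Then $R^\ell_{comb}>\Delta_\ell$ holds for at most one user of each pair.
\end{proposition}

\begin{IEEEproof}
Given all the other signals, Receiver $\ell'$ recovers $\bx_\ell$. So $R^\ell_{comb}\le C(h_{\ell\ell'}^2P_\ell)\le C(P_\ell/P^J_\ell)$ by (\ref{pow}). Fix $i\notin\{\ell,\ell'\}$ and put $\xi_\ell=h_{\ell i}^2p_\ell/(h_{\ell' i}^2P^J_{\ell'})$. Since $\Delta_\ell\ge\log(1+\xi_\ell)$, the inequality $R^\ell_{comb}>\Delta_\ell$ implies $P_\ell/P^J_\ell>2\xi_\ell$. If this held for both $\ell$ and $\ell'$, multiplying would give $P_\ell P_{\ell'}>4p_\ell p_{\ell'}$, a contradiction.
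\end{IEEEproof}

\section{Conclusion}\label{con}
For non-colluding receivers, and under the power condition (\ref{pow}) and the threshold (\ref{large}), the secure rates of \cite{bsp} are attained by letting users take turns while their partners send Gaussian noise. The same scheme gives one secure degree of freedom in total when the gains between partners are $O(P^{-1/2})$ and the others are fixed. With the rate formula of \cite{bsp}, neither the restriction to non-colluding receivers nor a channel-dependent threshold can be dropped.

\begin{thebibliography}{12}
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{lh} S.~K. Leung-Yan-Cheong and M.~E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~4, 1978.
\bibitem{ty} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
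\bibitem{liu} R.~Liu, I.~Mari\'c, P.~Spasojevi\'c, and R.~D. Yates, ``Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{keg} O.~O. Koyluoglu and H.~El~Gamal, ``Cooperative encoding for secrecy in interference channels,'' arXiv:0905.3934, 2009.
\bibitem{xu} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of $K$-user Gaussian interference channels: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{bsp} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Towards scalable security in interference channels with arbitrary number of users,'' arXiv:2004.06588, 2020.
\bibitem{bspbc} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Preserving confidentiality in the Gaussian broadcast channel using compute-and-forward,'' arXiv:1703.01208, 2017.
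\bibitem{ng} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\bibitem{oen} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
\bibitem{zg} J.~Zhu and M.~Gastpar, ``Gaussian multiple access via compute-and-forward,'' arXiv:1407.8463, 2014.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
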